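\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ends}{\operatorname{ends}}
\newcommand{\hD}{h_{\mathrm{DNN}}}
\newcommand{\hB}{h_{\mathrm{BQP}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Yt}{\widetilde Y}

\title{Graphs via 0/1-polytopes: Universality and hardness of the edge expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edge expansion of graphs of 0/1-polytopes has been studied for more than thirty years in the expectation that these graphs are special. We prove that they can simulate every graph. Given a multigraph $H$ with $n$ vertices and $m$ edges and given $0<\eps<1$, we construct a 0/1-polytope in dimension $O(\log((n+m)/\eps))$ whose graph reproduces the cuts of $H$ and has the same edge expansion up to $\eps$. The dimension is optimal up to a constant factor.

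It follows that deciding whether a 0/1-polytope, given by its vertices, has edge expansion at least~$1$ is coNP-complete. If the vertices are specified by a circuit, it is PSPACE-hard to distinguish exponentially large from exponentially small expansion. We also determine the worst-case quality, on 0/1-polytopes in dimension $d$, of the doubly non-negative bound of Hrga, Siebenhofer and Wiegele. It loses a factor $2^{\Theta(d)}$. With its cutting planes it loses a factor $O(\sqrt d)$, which is tight up to a power of $\log d$.
\end{abstract}

\section{Introduction}

Consider a graph $G=(V,E)$, possibly with parallel edges, and let $\partial S$ be the set of edges with exactly one end in $S\subseteq V$. The edge expansion of $G$ is
\[
h(G)=\min_{\emptyset\ne S\subsetneq V}\varphi_G(S),
\qquad\text{where}\qquad
\varphi_G(S)=\frac{|\partial S|}{\min\{|S|,|V\setminus S|\}}.
\]
A 0/1-polytope is the convex hull $P$ of a subset of $\{0,1\}^d$. We write $h(P)$ for the edge expansion of its graph.

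Mihail and Vazirani conjectured that $h(P)\ge1$ for every 0/1-polytope~\cite{Mihail,FederMihail}. The inequality holds up to dimension five~\cite{Kaibel}, for matroid base polytopes~\cite{ALOV}, and for random 0/1-polytopes~\cite{CDLS,GuoTomon}. In 2026, Yang~\cite{Yang} disproved the conjecture by exhibiting 0/1-polytopes with exponentially small edge expansion. Approximately counting the vertices of a 0/1-polytope, the application behind the conjecture, is also hard~\cite{GuoJerrum}.

The inequality $h(P)\ge1$ is therefore a property that some 0/1-polytopes have and others lack, and one would like to test for it. Kaibel~\cite{Kaibel} showed that computing $h$ is NP-hard for arbitrary graphs and used eigenvalue bounds for polytopes. Gupte, Siebenhofer and Wiegele~\cite{GSW} developed exact algorithms based on semidefinite programming. Hrga, Siebenhofer and Wiegele~\cite{HSW} applied the convexification technique of~\cite{HLT} to obtain a doubly non-negative (DNN) relaxation. With cutting planes, their bound is within one percent of $h(P)$ on all but three of their thirty random 0/1-polytopes.

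This raises the question whether the edge expansion is easier on 0/1-polytopes than on general graphs. Their graphs are far from arbitrary. For example, every vertex has a neighbor across each non-constant coordinate, and every missing edge has to be caused by a convex dependency among the vertices. To our knowledge, no hardness result for the edge expansion was known on this class.

We show that the class is as rich as the class of all graphs. Our contributions are the following.
\begin{itemize}
\item For every multigraph $H$ we construct, in polynomial time, a 0/1-polytope $P$ of logarithmic dimension with $|h(P)-h(H)|\le\eps$. Sparse cuts can be translated in both directions (Theorem~\ref{thm:main}).
\item Deciding $h(P)\ge1$ from the list of vertices is coNP-complete (Theorem~\ref{thm:conp}). Hence, unless $\mathrm{NP}=\mathrm{coNP}$, the property has no polynomial-size certificates that can be checked efficiently. Approximation within any constant factor is NP-hard (Corollary~\ref{cor:approx}).
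\item If the vertex set is given by a circuit, it is PSPACE-hard to distinguish $h(P)\ge2^{cd}$ from $h(P)\le2^{-cd}$ (Theorem~\ref{thm:pspace}).
\item We determine the worst-case gaps of the relaxations of~\cite{HSW} on 0/1-polytopes, up to a constant in the exponent for the plain relaxation and up to a power of $\log d$ for the strengthened one (Theorems~\ref{thm:dnn} and~\ref{thm:bqp}).
\end{itemize}
Corollary~\ref{cor:approx} and the lower bound in Theorem~\ref{thm:bqp} combine our construction with two recent preprints on general graphs~\cite{OAIhard,OAIgap}. No other result depends on these preprints.

One idea in the construction comes from work on vertex expansion. Gillmann~\cite{Gillmann} and Kwok, Lau and Tung~\cite{KLT} constructed 0/1-polytopes with small vertex separators, using a few points to destroy all edges between two large sets. This alone does not control the edge expansion, because the separating points can be adjacent to both sets. We arrange that each auxiliary point is adjacent to at most one large set, and we then add points that are adjacent to a prescribed pair of them. The construction does not use that of~\cite{Yang}. Its special case of a disconnected $H$ gives another proof of Yang's result.

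\paragraph{Outline}
Section~\ref{sec:blocks} provides two building blocks. In Section~\ref{sec:construction} we define the polytope, determine the relevant edges and prove the universality theorem. Section~\ref{sec:complexity} contains the complexity results, and Section~\ref{sec:dnn} treats the DNN relaxations. Section~\ref{sec:conclusion} closes with open questions.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, and $e$ is the all-ones vector. For symmetric matrices, $\langle X,Y\rangle$ is the trace inner product and $X\circ Y$ is the entrywise product. A matrix is DNN if it is positive semidefinite and entrywise non-negative. A vertex set is \emph{non-trivial} if both it and its complement are non-empty. Multigraphs have no loops unless we add them explicitly. For a graph with edge weights $w\ge0$, we define $\varphi_w$ and $h(w)$ with $w(\partial S)$ in place of $|\partial S|$. The letters $c$ and $C$ denote positive absolute constants unless stated otherwise.

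\section{Two building blocks}\label{sec:blocks}

Every point of a set $\mathcal X\subseteq\{0,1\}^d$ is a vertex of $\conv(\mathcal X)$. We use two standard facts about adjacency. First, two vertices $u,v$ are not adjacent if some point of the segment between them lies in $\conv(\mathcal X\setminus\{u,v\})$. Second, if a face is a pyramid, then its apex is adjacent to all its other vertices.

The first building block is a large set of 0/1-vectors which, scaled by one half, lies in the convex hull of a much smaller set. The smaller set is a variant of the Hadamard code.

\begin{lemma}\label{lem:half}
There are an integer $g$ and sets $\A_1,\A_2\subseteq\{0,1\}^g$ with
\[
|\A_1|\le2^{64},\qquad |\A_2|=2^{1024},\qquad \tfrac12\A_2\subseteq\conv(\A_1).
\]
\end{lemma}
\begin{proof}
Let $r=32$ and index the coordinates by $(x,j)\in\F_2^r\times[r]$. For $\xi=(\xi_1,\dots,\xi_r)\in(\F_2^r)^r$, let $a^\xi$ have entry $0$ at $(x,j)$ if $x=\xi_j$ and entry $1$ otherwise. Let $\A_2$ consist of these $2^{r^2}$ vectors. Let $\A_1$ consist of the vectors with entries $\alpha\cdot x+\gamma_j \bmod 2$, where $\alpha,\gamma\in\F_2^r$. There are at most $2^{2r}$ of them.

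Given $\xi$, choose $\alpha$ uniformly at random and set $\gamma_j=\alpha\cdot\xi_j$. The resulting element of $\A_1$ has entry $\alpha\cdot(x+\xi_j)\bmod 2$ at $(x,j)$. This entry is $0$ if $x=\xi_j$ and is a uniform bit otherwise. Hence the expectation of the vector is $\frac12a^\xi$.
\end{proof}

We also put $\A_0=\{0\}\subseteq\{0,1\}^g$. The second building block keeps the dimension logarithmic. It is the standard concatenation of a Reed--Solomon code with a short inner code.

\begin{lemma}[Concatenated codes, see~\cite{Forney}]\label{lem:code}
There are a prime power $q$ and a constant $c_0>0$ such that, for every sufficiently large $b$, there is a linear code in $\F_q^b$ with at least $2^{c_0b}$ words, any two of which agree in at most $b/10$ positions. A generator matrix can be computed in time polynomial in $b$.
\end{lemma}

\section{A 0/1-polytope for a given graph}\label{sec:construction}

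Throughout this section, $H$ is a multigraph on $[n]$ with $n\ge3$ and with $m\ge1$ edges, and $0<\eps<1$. We denote the number of edges between $i$ and $j$ by $m_{ij}$.

\subsection{The vertex set}

Add $D=4m+1$ loops at each vertex of $H$, and let $F$ be the set of all edges and loops. For $f\in F$, let $\ends(f)\subseteq[n]$ be the set of its ends. The quantities $\partial T$ and $\varphi_H(T)$ always refer to $H$ without the loops. Our set of \emph{symbols} is the disjoint union
\[
\Sigma=[n]\cup F\cup\{*\}.
\]
Let $b$ be the smallest length admitted by Lemma~\ref{lem:code} with $2^{c_0b}\ge|\Sigma|$ and $2^b\ge|\Sigma|/\eps$. Then $b=O(\log((n+m)/\eps))$.

Assign distinct codewords to the symbols. Following~\cite{KautzSingleton}, we identify the codeword of a symbol $\zeta$ with its graph $B(\zeta)$, a subset of $U=[b]\times\F_q$. For distinct symbols we have
\begin{equation}\label{eq:code}
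|B(\zeta)|=b,\qquad |B(\zeta)\cap B(\zeta')|\le b/10.
\end{equation}
In particular,
\begin{equation}\label{eq:cover}
B(\zeta)\subseteq B(\zeta')\cup B(\zeta'')\quad\text{implies}\quad \zeta\in\{\zeta',\zeta''\}.
\end{equation}
Let $\chi(\zeta)\in\{0,1\}^U$ be the incidence vector of $B(\zeta)$.

An \emph{address} is a triple $\sigma=(\sigma_1,\sigma_2,\sigma_3)\in\Sigma^3$. A \emph{block} is a pair $(I,\beta)$, where $I$ is a two-element subset of $\{1,2,3\}$ and $\beta\in U$. The \emph{type} of this block at the address $\sigma$ is
\[
\bigl|\{k\in I:\beta\in B(\sigma_k)\}\bigr|\in\{0,1,2\}.
\]
A \emph{filling} of $\sigma$ assigns to each block of type $j$ an element of $\A_j$. Given an address $\sigma$, a \emph{tag} $\tau\in[n]\cup\{*\}$ and a filling $a$ of $\sigma$, we form the point
\[
\bigl(\chi(\sigma_1),\chi(\sigma_2),\chi(\sigma_3),\chi(\tau),a\bigr)\in\{0,1\}^d,
\qquad d=(4+3g)qb.
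\]
We use three kinds of such points.

\begin{enumerate}
\item \emph{Heavy vertices.} For $i\in[n]$, the set $K_i$ consists of points with address $(i,i,i)$ and tag $i$. This address has $3b$ blocks of type $2$ and none of type $1$, so there are
\[
W=2^{3072b}
\]
such points. For now, $K_i$ may be any subset of them.
\item \emph{Guards.} For $i\in[n]$, the set $N_i$ consists of all points whose address differs from $(i,i,i)$ in exactly one position, with any filling and any tag, subject to the rule
\begin{equation}\label{eq:rule}
\sigma_2=f\in F\quad\Longrightarrow\quad \tau\notin\ends(f)\cup\{*\}.
\end{equation}
\item \emph{Connectors.} For each $f\in F$ there is one point $c_f$ with address $(f,f,f)$ and tag $*$. Its filling has one fixed element of $\A_2$ in every block of type $2$.
\end{enumerate}

Let $\mathcal X$ be the set of all these points and $P=\conv(\mathcal X)$. The connectors are the only vertices that violate~\eqref{eq:rule}. We call guards and connectors \emph{light} and denote their total number by $\Lambda$. Note that $m\le\Lambda$, and that $\Lambda$ does not depend on the choice of the sets $K_i$.

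We will not need to know which light vertices are adjacent to each other, because there are very few pairs of them.

\begin{proposition}\label{prop:count}
It holds that $2\Lambda^2\le\eps W$.
\end{proposition}
\begin{proof}
Consider an address that differs from $(i,i,i)$ only in position $k$. For the pair $I$ not containing $k$, there are $b$ blocks of type $2$ and none of type $1$. For each of the other two pairs, \eqref{eq:code} gives at most $b/10$ blocks of type $2$ and at most $2b$ of type $1$. The number of fillings is therefore at most
\[
2^{1024b}\bigl(2^{102.4b}\,2^{128b}\bigr)^2\le2^{1485b}.
\]
There are at most $3n|\Sigma|$ guard addresses, $|\Sigma|$ tags and $|\Sigma|$ connectors, so $\Lambda\le4|\Sigma|^3\,2^{1485b}$. Using $|\Sigma|\le2^b$, we obtain $2\Lambda^2/W\le32\cdot2^{-96b}\le2^{-b}\le\eps$.
\end{proof}

\subsection{Edges and non-edges}

We first show that the guards in $N_i$ cut $K_i$ off from almost all of the polytope.

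\begin{proposition}\label{prop:nonedge}
Every neighbor of a vertex $u\in K_i$ lies in
\[
K_i\cup N_i\cup\{c_f: i\in\ends(f)\}.
\]
\end{proposition}
\begin{proof}
Let $v$ be a vertex outside this set, with address $\sigma$ and tag $\tau$. Then $v\in K_j\cup N_j$ for some $j\ne i$, or $v=c_f$ with $i\notin\ends(f)$. In all cases, the set $J=\{k:\sigma_k\ne i\}$ has two or three elements. For $k\in J$, let $\sigma^k$ be the address obtained from $(i,i,i)$ by placing $\sigma_k$ in position $k$. We construct points $p^k\in\conv(N_i)$ with
\begin{equation}\label{eq:dependency}
v+(|J|-1)\,u=\sum_{k\in J}p^k.
\end{equation}
After division by $|J|$, this identity shows that $u$ and $v$ are not adjacent.

\emph{Addresses.} We give $p^k$ the address $\sigma^k$. Then~\eqref{eq:dependency} holds in the address coordinates.

\emph{Tags.} We give one of the points $p^k$ the tag $\tau$ and all others the tag $i$. Then~\eqref{eq:dependency} holds in the tag coordinates. It remains to respect rule~\eqref{eq:rule}, which can only concern $p^2$.
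\begin{itemize}
\item If $2\notin J$, any choice will do.
\item If $2\in J$ and $v$ is not a connector, we give $\tau$ to $p^2$. It then satisfies~\eqref{eq:rule} because $v$ does.
\item If $v=c_f$, we give $\tau=*$ to $p^1$. Then $p^2$ has second symbol $f$ and tag $i\notin\ends(f)$.
\end{itemize}

\emph{Fillings.} Fix a block $(I,\beta)$, and let $a$ and $a'$ be the entries of $u$ and $v$ in this block. Let $J'$ be the set of those $k\in I$ for which exactly one of $B(i)$ and $B(\sigma_k)$ contains $\beta$. Then $J'\subseteq J$. For $k\in J\setminus J'$, the block has the same type at $\sigma^k$ as at $(i,i,i)$.

Suppose that $|J'|\le1$, and choose $k_0\in J$ with $J'\subseteq\{k_0\}$. The block has the same type at $\sigma^{k_0}$ as at $\sigma$. We give $p^{k_0}$ the entry $a'$ and all other points the entry $a$.

Suppose that $|J'|=2$. Then the block has type $0$ at one of the addresses $(i,i,i)$ and $\sigma$, and type $2$ at the other. Hence $a+a'\in\A_2$. For both $k\in J'$ the block has type $1$ at $\sigma^k$. We give these two points the entry $(a+a')/2$, which lies in $\conv(\A_1)$ by Lemma~\ref{lem:half}. The third point, if there is one, receives the entry $a$.

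In both cases the entries sum to $a'+(|J|-1)a$, so~\eqref{eq:dependency} holds. In each block, the entry of $p^k$ lies in $\conv(\A_j)$, where $j$ is the type of the block at $\sigma^k$. A product of convex hulls is the convex hull of the product. Thus $p^k$ is a convex combination of guards in $N_i$ with address $\sigma^k$ and the chosen tag.
\end{proof}

Rule~\eqref{eq:rule} removes exactly the guards that this argument would need for $c_f$ when $i\in\ends(f)$. The corresponding edges are indeed present.

\begin{proposition}\label{prop:edge}
The connector $c_f$ is adjacent to every other vertex whose tag lies in $\ends(f)\cup\{*\}$. In particular, it is adjacent to all of $K_i$ for each $i\in\ends(f)$.
\end{proposition}
\begin{proof}
By~\eqref{eq:rule}, $c_f$ is the only vertex with second symbol $f$ and tag in $\ends(f)\cup\{*\}$. Let $v\ne c_f$ have tag $\tau\in\ends(f)\cup\{*\}$, and let $\zeta\ne f$ be its second symbol.

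Consider the face of $P$ on which the tag coordinates outside $B(\tau)\cup B(*)$ vanish and the coordinates of the second symbol outside $B(\zeta)\cup B(f)$ vanish. It contains $v$ and $c_f$. By~\eqref{eq:cover}, each of its vertices has tag $\tau$ or $*$ and second symbol $\zeta$ or $f$. Hence all its vertices except $c_f$ have second symbol $\zeta$. In a coordinate from $B(f)\setminus B(\zeta)$ these vertices are $0$, while $c_f$ is $1$. The face is therefore a pyramid with apex $c_f$.
\end{proof}

\subsection{Cuts and edge expansion}

Define $\pi\colon\mathcal X\to[n]$ by sending $K_i\cup N_i$ to $i$ and each connector $c_f$ to the smallest element of $\ends(f)$. From now on we assume that
\begin{equation}\label{eq:sizes}
W-\Lambda\le|K_i|\le W\qquad\text{for all } i\in[n].
\end{equation}

\begin{proposition}\label{prop:quotient}
For $i\ne j$, the number of edges of $P$ between $\pi^{-1}(i)$ and $\pi^{-1}(j)$ that have a heavy end lies between $(W-\Lambda)m_{ij}$ and $Wm_{ij}$. Moreover, every $T\subseteq[n]$ satisfies
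\[
\bigl|\,|\partial\pi^{-1}(T)|-W|\partial T|\,\bigr|\le\eps W.
\]
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:nonedge}, such an edge joins a heavy vertex to a connector $c_f$ with $\ends(f)=\{i,j\}$. By Proposition~\ref{prop:edge}, each of these $m_{ij}$ connectors contributes exactly $|K_i|$ or $|K_j|$ edges. This proves the first claim. At most $\Lambda^2$ edges have no heavy end, and $\Lambda|\partial T|\le\Lambda m\le\Lambda^2$. The second claim now follows from Proposition~\ref{prop:count}.
\end{proof}

We next show that $P$ has no sparse cuts besides those coming from $H$. This is the purpose of the loops.

\begin{proposition}\label{prop:round}
From every non-trivial $S\subset\mathcal X$ one can compute in polynomial time a non-trivial $T\subset[n]$ with $\varphi_H(T)\le\varphi_P(S)+\eps$.
\end{proposition}
\begin{proof}
Let $T_0$ be the set of all $i\in[n]$ such that more than half of the $D$ connectors of loops at $i$ lie in $S$. Since $D$ is odd, complementing $S$ complements $T_0$. Recall that $\varphi_H\le m$ and $D/2>2m$.

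Suppose first that $T_0$ is trivial. After complementing, we may assume that $T_0=\emptyset$. Let $v\in S$. Let $i$ be the tag of $v$ if this tag lies in $[n]$, and let $i=1$ otherwise. More than $D/2$ connectors of loops at $i$ lie outside $S$, and by Proposition~\ref{prop:edge} all of them are adjacent to $v$. Hence $|\partial S|\ge m|S|$, so $\varphi_P(S)\ge m$ and we may take $T=\{1\}$.

Now suppose that $T_0$ is non-trivial, and take $T=T_0$. Call a vertex of $K_i$ \emph{misplaced} if it lies in $S$ while $i\notin T$, or lies outside $S$ while $i\in T$. Let $\mu$ be the total number of misplaced vertices.

We count two disjoint families of edges in $\partial S$. Each misplaced vertex is joined by more than $D/2$ cut edges to connectors of loops. For each $f\in\partial T$, the connector $c_f$ is joined by at least $W-\Lambda-\mu$ cut edges to heavy vertices, on whichever side it lies. With $\nu=\min\{|T|,n-|T|\}\ge1$, this gives
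\[
|\partial S|\ge(W-\Lambda)|\partial T|+(D/2-m)\mu
\ge\varphi_H(T)\bigl((W-\Lambda)\nu+\mu\bigr).
\]
On the other hand,
\[
\min\{|S|,|\mathcal X\setminus S|\}\le W\nu+\mu+\Lambda\le(W+\Lambda)\nu+\mu.
\]
Consequently,
\[
\varphi_P(S)\ge\varphi_H(T)\,\frac{W-\Lambda}{W+\Lambda}
\ge\varphi_H(T)-\frac{2m\Lambda}{W}\ge\varphi_H(T)-\eps. \qedhere
\]
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $H$ be a multigraph on $n\ge3$ vertices with $m\ge1$ edges, and let $0<\eps<1$. In time polynomial in $(n+m)/\eps$ one can compute the vertex set $\mathcal X$ of a 0/1-polytope $P\subseteq[0,1]^d$ with
\[
d=O\Bigl(\log\frac{n+m}{\eps}\Bigr)
\qquad\text{and}\qquad
|h(P)-h(H)|\le\eps.
\]
One also obtains a map $\pi\colon\mathcal X\to[n]$, whose fibers all have the same size $W$, such that the following hold.
\begin{enumerate}
\item Every $T\subseteq[n]$ satisfies $\bigl|\,|\partial\pi^{-1}(T)|-W|\partial T|\,\bigr|\le\eps W$.
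\item From every non-trivial $S\subset\mathcal X$ one can compute in polynomial time a non-trivial $T\subset[n]$ with $\varphi_H(T)\le\varphi_P(S)+\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $K_i$ of size $W$ minus the number of light vertices in $\pi^{-1}(i)$. Then~\eqref{eq:sizes} holds and all fibers have size $W$. The two statements are Propositions~\ref{prop:quotient} and~\ref{prop:round}. The first gives $\varphi_P(\pi^{-1}(T))\le\varphi_H(T)+\eps$ for all non-trivial $T$, hence $h(P)\le h(H)+\eps$. The second gives $h(H)\le h(P)+\eps$. Since $d=O(b)$, all points can be listed in time polynomial in $(n+m)/\eps$.
\end{proof}

\begin{remark}
The dimension is optimal up to a constant factor. The existence of $\pi$ requires $2^d\ge n$. Moreover, $2^{-d}\le h(P)\le2^d$, since the graph of $P$ is simple and connected. Thus a disconnected $H$ requires $2^d\ge1/\eps$, and a triangle with $m/3$ copies of each edge requires $2^d\ge2m/3-1$.
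\end{remark}

\section{Complexity of the edge expansion of 0/1-polytopes}\label{sec:complexity}

\subsection{Polytopes given by their vertices}

To move the edge expansion to a prescribed threshold, we use the following operation.

\begin{lemma}\label{lem:scale}
Let $H$ have $n$ vertices and $m\ge1$ edges, and let $p,k$ be positive integers. Obtain $H'$ by taking every edge $p$ times and attaching to each vertex $k-1$ new vertices, each by $pnm$ parallel edges. Then $h(H')=p\,h(H)/k$.
\end{lemma}
\begin{proof}
A set that separates a new vertex from the vertex it is attached to has ratio at least $pnm/(nk)\ge p\,h(H)/k$. Every other non-trivial set corresponds to a non-trivial $T\subset[n]$ and has ratio $p\,\varphi_H(T)/k$.
\end{proof}

Together with Theorem~\ref{thm:main}, this shows that the edge expansions of 0/1-polytopes are dense in $[0,\infty)$.

\begin{theorem}\label{thm:conp}
Fix a rational $\theta>0$, for instance $\theta=1$. Given a set $\mathcal X\subseteq\{0,1\}^d$ as a list, it is coNP-complete to decide whether $h(\conv(\mathcal X))\ge\theta$. This remains true for instances with $d=O(\log|\mathcal X|)$.
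\end{theorem}
\begin{proof}
The graph can be computed by linear programming, and a set $S$ with $\varphi(S)<\theta$ certifies a negative answer. Hence the problem is in coNP.

For hardness we start from the maximum cut problem~\cite{GJS}, as Kaibel~\cite[Theorem~2]{Kaibel} does for general graphs. Let $G_0$ be a simple graph on $k\ge2$ vertices whose maximum cut has $\mu$ edges, and let $1\le\kappa\le k^2/2$ be an integer. Add $k$ isolated vertices to $G_0$, and let $H$ be the complement of the result.

Let $T$ be a set of $j\le k$ vertices that cuts $\ell$ edges of $G_0$. Then $\ell\le\min\{\mu,jk\}$, and
\[
\varphi_H(T)=2k-j-\frac{\ell}{k}-\frac{\ell(k-j)}{jk}\ge k-\frac{\mu}{k}.
\]
Equality holds for one side of a maximum cut, padded with isolated vertices to size $k$. Thus $h(H)=k-\mu/k$.

Put $\theta_0=k-(2\kappa-1)/(2k)\in(0,k)$. Then $|h(H)-\theta_0|\ge1/(2k)$, and $h(H)<\theta_0$ if and only if $\mu\ge\kappa$. By Lemma~\ref{lem:scale}, we can multiply the edge expansion by $\theta/\theta_0$ with a polynomial increase in size. The new value differs from $\theta$ by at least $\theta/(2k^2)$. Theorem~\ref{thm:main} with $\eps=\min\{\theta,1\}/(4k^2)$ now yields a polytope $P$ with $h(P)<\theta$ if and only if $\mu\ge\kappa$. Finally, $d=O(b)=O(\log W)=O(\log|\mathcal X|)$.
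\end{proof}

Hardness of approximation carries over as well. For weights $w\ge0$ on the pairs of $[n]$, the \emph{uniform sparsest cut} problem is to minimize
\[
\psi_w(T)=\frac{w(\partial T)}{|T|\,(n-|T|)}
\]
over all non-trivial $T$. Note that $\varphi_w(T)\le n\psi_w(T)\le2\varphi_w(T)$.

\begin{theorem}[Main theorem of~\cite{OAIhard}]\label{thm:oaihard}
For every fixed $C>1$, it is NP-hard to approximate uniform sparsest cut with non-negative rational weights within the factor $C$.
\end{theorem}

We pass from weights to multiplicities by the usual rounding.

\begin{lemma}\label{lem:weights}
Let $w\ge0$ have connected support. There are a number $\lambda>0$ and a connected multigraph $H$ on $[n]$ with multiplicities at most $n^6$ such that
\[
\min\bigl\{\tfrac34\varphi_w(T),\,n\,h(w)\bigr\}\le\lambda\,\varphi_H(T)\le\varphi_w(T)
\]
for all non-trivial $T$, and $\lambda m_{ij}\le w_{ij}$ for all $i\ne j$. For rational $w$, both can be computed in polynomial time.
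\end{lemma}
\begin{proof}
Let $w_0$ be the largest number such that the pairs of weight at least $w_0$ form a connected graph. Every cut has weight at least $w_0$, and some cut contains only weights at most $w_0$. Hence $h(w)\le n^2w_0$.

Set $\lambda=w_0/n^2$ and $m_{ij}=\min\{\lfloor w_{ij}/\lambda\rfloor,n^6\}$. Then $H$ is connected and the upper bounds hold. If a cut contains a pair with $m_{ij}=n^6$, then $\lambda\varphi_H(T)\ge n^3w_0\ge n\,h(w)$. Otherwise the rounding loses at most $\lambda n^2/4=w_0/4$, which is at most a quarter of the weight of the cut.
\end{proof}

\begin{corollary}\label{cor:approx}
For every fixed $C>1$, it is NP-hard to find, for a 0/1-polytope $P$ given by its vertices, a set $S$ with $\varphi_P(S)\le C\,h(P)$.
\end{corollary}
\begin{proof}
Let $w$ be an instance of uniform sparsest cut. We may assume that its support is connected and that $n>3C$. Apply Lemma~\ref{lem:weights}, and then Theorem~\ref{thm:main} with $\eps=1/n\le h(H)$. From a set $S$ as in the statement we obtain a set $T$ with
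\[
\lambda\varphi_H(T)\le\lambda\bigl(C(h(H)+\eps)+\eps\bigr)\le3C\lambda h(H)\le3C\,h(w).
\]
Lemma~\ref{lem:weights} gives $\varphi_w(T)\le4C\,h(w)$, so $T$ is an $8C$-approximate sparsest cut. Theorem~\ref{thm:oaihard} completes the proof.
\end{proof}

\subsection{Polytopes given by a circuit}

In applications to sampling, the vertex set is exponentially large and is known only through a membership test. The logarithmic dimension of our construction allows us to treat this case.

\begin{theorem}\label{thm:pspace}
There is a constant $c>0$ for which the following problem is PSPACE-hard. Given a Boolean circuit accepting a set $\mathcal X\subseteq\{0,1\}^d$, distinguish between $h(\conv(\mathcal X))\ge2^{cd}$ and $h(\conv(\mathcal X))\le2^{-cd}$.
\end{theorem}
\begin{proof}
Fix a deterministic polynomial-space machine and an input. Consider all pairs consisting of a configuration and a value of a step counter, where the counter has polynomially many bits and its range exceeds the running time. Add two nodes \emph{accept} and \emph{reject}. Join each pair to one successor. The successor is \emph{accept} if the configuration accepts. Failing that, it is \emph{reject} if there is no legal next step or the counter is full. In all other cases it is the next configuration with the counter increased.

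The resulting graph consists of two trees. Add an edge from the initial pair to \emph{reject}. The graph is now connected if and only if the machine accepts. Let $n$ be its number of nodes, and obtain $H$ by taking each of its $n-1$ edges $n^2$ times. Then $h(H)\ge2n$ if the machine accepts, and $h(H)=0$ otherwise.

Apply the construction of Section~\ref{sec:construction} with $\eps=1/n$, keeping all $W$ points in every $K_i$. Then~\eqref{eq:sizes} holds and every fiber has at least $W$ elements. By Propositions~\ref{prop:quotient} and~\ref{prop:round}, we have $h(P)\ge n$ in the first case and $h(P)\le1/n$ in the second. Since $d=O(\log n)$, it holds that $n\ge2^{cd}$ for an absolute constant $c>0$.

It remains to describe the circuit. Symbols can be named by strings of $O(\log n)$ bits in such a way that valid names and the sets $\ends(f)$ are computable in time polynomial in the input length. After enlarging $b$ by a constant factor, we may use these names as messages of the linear code. Given a point of $\{0,1\}^d$, we recover its four symbols by Gaussian elimination, and reject if this fails. We then check the conditions on the address and the tag, and check each of the $O(b)$ blocks of constant size. This takes polynomial time, so the circuit can be built in polynomial time.
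\end{proof}

\section{The DNN relaxations on 0/1-polytopes}\label{sec:dnn}

\subsection{The relaxations and their behavior under the construction}

We recall the relaxations of~\cite{HSW} for a graph on $n$ vertices with Laplacian matrix $L$. Let $x=(\bar x,\bar z,s,t,1)\in\mathbb R^{2n+3}$, and write the equations
\begin{equation}\label{eq:linear}
\bar x+\bar z=e,\qquad e^\top\bar x+s=\lfloor n/2\rfloor,\qquad e^\top\bar x-t=1
\end{equation}
as $Mx=0$. The matrix variable $\Yt$ stands for $xx^\top/e^\top\bar x$. Its last column is $(y,\rho)$, and $Y$ is the submatrix without the last row and column. We write $Y^{11}$ and $Y^{12}$ for the blocks indexed by $(\bar x,\bar x)$ and $(\bar x,\bar z)$, and $y^1$ for the part of $y$ indexed by $\bar x$. The relaxation (DNN-P) of~\cite{HSW} is
\[
\hD=\min\bigl\{\langle L,Y^{11}\rangle:\ e^\top y^1=1,\ M\Yt=0,\ \diag(Y^{12})=0,\ \Yt\text{ is DNN}\bigr\}.
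\]
Let $\hB$ be the optimal value after adding, for all $i,j,k\in[2n]$, the scaled inequalities of the boolean quadric polytope (BQP),
\begin{equation}\label{eq:bqp}
\begin{aligned}
Y_{ij}&\le y_i, & Y_{ij}+Y_{ik}-Y_{jk}&\le y_i,\\
y_i+y_j-Y_{ij}&\le\rho,\qquad & y_i+y_j+y_k-Y_{ij}-Y_{ik}-Y_{jk}&\le\rho.
\end{aligned}
\end{equation}
Then $\hD\le\hB\le h$, and $\hB$ is at least as large as every bound computed by the cutting-plane algorithm of~\cite{HSW}.

By~\cite[Section~4.2]{HSW} and the constraint $\diag(Y^{12})=0$, feasible solutions satisfy $\diag(Y^{11})=y^1$ and $e^\top Y^{11}e\le n/2$. Put $\delta_{ij}=Y_{ii}+Y_{jj}-2Y_{ij}$ for $i,j\in[n]$. These numbers are squared Euclidean distances, the objective is their sum over all edges, and
\begin{equation}\label{eq:delta}
0\le\delta_{ij}\le1,\qquad \sum_{i<j}\delta_{ij}=n-e^\top Y^{11}e\ge\frac n2.
\end{equation}

\begin{proposition}\label{prop:transfer}
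Let $h_\bullet$ be $\hD$ or $\hB$. The polytope of Theorem~\ref{thm:main} satisfies $h_\bullet(P)\le h_\bullet(H)+\eps$. The multigraph of Lemma~\ref{lem:scale} satisfies $h_\bullet(H')\le p\,h_\bullet(H)/k$.
\end{proposition}
\begin{proof}
Let $R$ be the matrix that maps the vector $x$ for $H$ to the vector $x'$ for $P$ given by
\[
\bar x'_v=\bar x_{\pi(v)},\quad \bar z'_v=\bar z_{\pi(v)},\quad
s'=Ws+\Bigl\lfloor\frac{nW}2\Bigr\rfloor-W\Bigl\lfloor\frac n2\Bigr\rfloor,\quad
t'=Wt+W-1.
\]
Here constants are read as multiples of the last coordinate, which is kept. The matrix $R$ is non-negative and maps the kernel of $M$ for $H$ into the kernel of $M$ for $P$. Hence, if $\Yt$ is feasible for $H$, then $R\Yt R^\top/W$ is feasible for $P$. Each inequality~\eqref{eq:bqp} for $P$ is a multiple of one for $H$.

An edge $uv$ of $P$ contributes $\delta_{\pi(u)\pi(v)}/W$ to the objective. By Proposition~\ref{prop:quotient} and~\eqref{eq:delta}, the new objective value is at most $\sum_{i<j}m_{ij}\delta_{ij}+\Lambda^2/W$. This proves the first claim. For the second, use the same argument with $W=k$ and the map that sends each new vertex to the vertex it is attached to.
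\end{proof}

\subsection{Worst-case gaps}

We describe feasible solutions by a mean $\omega\in(0,1)$ and a covariance matrix $\Gamma\succeq0$ with $\diag(\Gamma)=\omega(1-\omega)e$. For affine functions $f$ and $f'$ of $\bar x$ with gradients $a$ and $a'$, define
\[
(f,f')=f(\omega e)\,f'(\omega e)+a^\top\Gamma a'.
\]
By~\eqref{eq:linear}, all entries of $x$ are affine functions of $\bar x$. Let $\Yt(\omega,\Gamma)$ be their Gram matrix divided by $\omega n$. This matrix is positive semidefinite, satisfies all equality constraints, and has objective value $\langle L,\Gamma\rangle/(\omega n)$. Only the inequalities remain to be checked.

\begin{theorem}\label{thm:dnn}
Every 0/1-polytope $P\subseteq[0,1]^d$ with at least three vertices satisfies $h(P)\le8^d\,\hD(P)$. For all large $d$, there is one with $h(P)\ge1$ and $\hD(P)\le2^{-cd}$.
\end{theorem}
\begin{proof}
Let $P$ have $N\le2^d$ vertices. By~\eqref{eq:delta}, some pair has $\delta_{uv}\ge1/N$. Since $\sqrt\delta$ satisfies the triangle inequality, the Cauchy--Schwarz inequality shows that the sum of $\delta$ along a path from $u$ to $v$ is at least $1/N^2$. As $h(P)\le N$, the first claim follows.

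Let $H$ be the cycle of even length $n\ge4$ with every edge taken $n$ times, so that $h(H)=4$. Take $\omega=1/2$ and $\Gamma_{ij}=\frac14\cos(2\pi(i-j)/n)$, where $\pi$ now denotes the number. The products among the entries of $\bar x$ and $\bar z$ equal $\frac14\pm\Gamma_{ij}\ge0$. Since $\Gamma e=0$, the functions $s$ and $t$ act as the constants $0$ and $n/2-1$. Hence $\Yt(\omega,\Gamma)$ is feasible, and
\[
\hD(H)\le n\bigl(1-\cos(2\pi/n)\bigr)\le20/n.
\]
Theorem~\ref{thm:main} and Proposition~\ref{prop:transfer} with $\eps=1/n$ give a polytope in dimension $O(\log n)$ with $h(P)\ge3$ and $\hD(P)\le21/n$. Appending zero coordinates covers all large $d$.
\end{proof}

For the strengthened bound we use two results on the Goemans--Linial relaxation of uniform sparsest cut. Its value $\mathrm{GL}(w)$ is the minimum of $\sum_{i<j}w_{ij}\Delta_{ij}/\sum_{i<j}\Delta_{ij}$ over all non-zero matrices $\Delta$ of squared Euclidean distances that satisfy the triangle inequalities.

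\begin{theorem}[\cite{ARV} and~\cite{OAIgap}]\label{thm:gl}
All weights $w\ge0$ on $n$ vertices satisfy $\min_T\psi_w(T)\le C\sqrt{\log n}\;\mathrm{GL}(w)$. For infinitely many $n$, there are weights with
\[
\min_T\psi_w(T)\ge c\,\frac{\sqrt{\log n}}{(\log\log n)^3}\;\mathrm{GL}(w)>0.
\]
\end{theorem}

The relaxation $\hB$ has more constraints than the Goemans--Linial relaxation. We check that they gain only a constant factor on instances with a large gap.

\begin{lemma}\label{lem:gl}
Let $n\ge20$ and $\gamma>400$. If $\min_T\psi_w(T)\ge\gamma\,\mathrm{GL}(w)>0$, then $\hB(w)\le40\,h(w)/\gamma$.
\end{lemma}
\begin{proof}
Scale an optimal $\Delta$ so that its $n^2$ entries have average $1$, and let $\kappa=\sum_{i<j}w_{ij}\Delta_{ij}$. Then $\mathrm{GL}(w)=2\kappa/n^2$, and the assumption gives $h(w)\ge\gamma\kappa/n$.

We first show, by a standard argument (compare~\cite{ARV}), that every ball $\{j:\Delta_{ij}\le1/4\}$ has fewer than $n/100$ points. Suppose that the ball around $i$ is larger, and put $f(j)=\max\{\Delta_{ij}-1/4,0\}$. By the triangle inequality, row $i$ of $\Delta$ has average at least $1/2$, so $\sum_jf(j)\ge n/4$. Each set $T_r=\{j:f(j)>r\}$ with $r\ge0$ avoids the ball, so $w(\partial T_r)\ge h(w)|T_r|/100$. As $|f(j)-f(k)|\le\Delta_{jk}$, we get
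\[
\kappa\ge\int_0^\infty w(\partial T_r)\,dr\ge\frac{n\,h(w)}{400},
\]
which contradicts $\gamma>400$.

Now let $X_{ij}=\exp(-20\Delta_{ij})$. This is a Gaussian kernel matrix, so it is positive semidefinite. Its row sums are at most $(1/100+\exp(-5))n\le n/50$. Take
\[
\omega=\frac14,\qquad \Gamma=\frac{2X+X\circ X}{16}.
\]
Then $\Gamma\succeq0$ has diagonal $3/16$ and row sums in $[0,n/250]$.

For any three vertices we have $X_{jk}\ge X_{ij}X_{ik}\ge X_{ij}+X_{ik}-1$. Therefore
\[
\tfrac18\bigl(1+X_{ij}\xi_i\xi_j+X_{ik}\xi_i\xi_k+X_{jk}\xi_j\xi_k\bigr)
\]
is a probability distribution on $\{\pm1\}^3$. Draw two independent samples, and set $\bar x_i=1$ if both have $\xi_i=1$ and $\bar x_i=0$ otherwise. These binary variables have mean $\omega$ and covariances given by $\Gamma$. Hence $\Yt(\omega,\Gamma)$ satisfies all valid inequalities on three vertices. These include~\eqref{eq:bqp} and the non-negativity of all entries indexed by $\bar x$ and $\bar z$.

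At the point $\omega e$, both $s$ and $t$ are at least $n/5$. Their products with $\bar x_i$ or $\bar z_i$ are therefore at least $n/20-n/250$, and $(s,t)\ge n^2/25-n^2/250$. All remaining entries are clearly non-negative, so $\Yt(\omega,\Gamma)$ is feasible. Finally,
\[
\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}=\frac{(1-X_{ij})(3+X_{ij})}{8}\le10\Delta_{ij},
\]
so the objective value is at most $40\kappa/n\le40\,h(w)/\gamma$.
\end{proof}

\begin{theorem}\label{thm:bqp}
Every 0/1-polytope $P\subseteq[0,1]^d$ with at least three vertices satisfies $h(P)\le C\sqrt d\;\hB(P)$. For infinitely many $d$, there is one with
\[
h(P)\ge1\qquad\text{and}\qquad \hB(P)\le C\,\frac{(\log d)^3}{\sqrt d}.
\]
\end{theorem}
\begin{proof}
Let $P$ have $N\le2^d$ vertices. The second family in~\eqref{eq:bqp} says that $\delta$ satisfies the triangle inequalities. By~\eqref{eq:delta}, the Goemans--Linial value of the graph of $P$ is at most $2\hB(P)/N$. The upper bound follows from Theorem~\ref{thm:gl}.

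For the lower bound, take the weights from Theorem~\ref{thm:gl} with $n$ large, and let $\gamma=c\sqrt{\log n}/(\log\log n)^3$. Lemmas~\ref{lem:weights} and~\ref{lem:gl} give a multigraph $H$ of size polynomial in $n$ with
\[
\lambda\,\hB(H)\le\hB(w)\le\frac{40\,h(w)}{\gamma}\le\frac{54\,\lambda\,h(H)}{\gamma}.
\]
The numerator and denominator of $h(H)$ are polynomially bounded. By Lemma~\ref{lem:scale} and Proposition~\ref{prop:transfer}, we may thus assume that $h(H)=2$ and $\hB(H)\le108/\gamma$. Theorem~\ref{thm:main} with $\eps=1/n$ yields a polytope in dimension $d=\Theta(\log n)$ with $h(P)\ge1$. By Proposition~\ref{prop:transfer}, it satisfies $\hB(P)\le108/\gamma+1/n$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The cuts of any graph can be reproduced in a 0/1-polytope of logarithmic dimension. Hardness results and integrality gaps for the edge expansion of general graphs therefore carry over to 0/1-polytopes. In particular, the Mihail--Vazirani inequality is intractable to test, and the accuracy of the DNN bounds on the random polytopes of~\cite{HSW} does not extend to all 0/1-polytopes.

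Our results are asymptotic. We have not optimized the constants, which are far too large for computation, and a smaller replacement for Lemma~\ref{lem:half} would be a first step towards hard benchmark instances. We also do not obtain short linear descriptions of our polytopes. It remains open whether Theorem~\ref{thm:pspace} holds for 0/1-polytopes given by polynomially many inequalities.

\begin{thebibliography}{99}
\small
\bibitem{ALOV} N.~Anari, K.~Liu, S.~Oveis Gharan and C.~Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. \emph{Ann. of Math.} 199:259--299, 2024.
\bibitem{ARV} S.~Arora, S.~Rao and U.~Vazirani. Expander flows, geometric embeddings and graph partitioning. \emph{J. ACM} 56(2), Article 5, 2009.
\bibitem{CDLS} M.~Christoph, S.~Diskin, L.~Lichev and B.~Sudakov. The Mihail--Vazirani conjecture and strong edge-expansion in random 0/1 polytopes. arXiv:2604.20589, 2026.
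\bibitem{FederMihail} T.~Feder and M.~Mihail. Balanced matroids. In \emph{Proc. 24th STOC}, 1992.
\bibitem{Forney} G.~D. Forney. \emph{Concatenated Codes}. MIT Press, 1966.
\bibitem{GJS} M.~R. Garey, D.~S. Johnson and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.} 1:237--267, 1976.
\bibitem{Gillmann} R.~Gillmann. \emph{0/1-Polytopes: Typical and Extremal Properties}. PhD thesis, TU Berlin, 2006.
\bibitem{GuoTomon} He Guo and I.~Tomon. Random 0/1-polytopes expand rapidly. arXiv:2604.09520, 2026.
\bibitem{GuoJerrum} Heng Guo and M.~Jerrum. Approximate counting of vertices of 0/1 polytopes: a stronger hardness result. arXiv:2608.22290, 2026.
\bibitem{GSW} A.~Gupte, M.~Siebenhofer and A.~Wiegele. Edge expansion of a graph: SDP-based computational strategies. arXiv:2403.04657, 2024.
\bibitem{HLT} T.~He, S.~Liu and M.~Tawarmalani. Convexification techniques for fractional programs. arXiv:2310.08424, 2023.
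\bibitem{HSW} T.~Hrga, M.~Siebenhofer and A.~Wiegele. Connectivity via convexity: Bounds on the edge expansion in graphs. arXiv preprint, October 2024.
\bibitem{Kaibel} V.~Kaibel. On the expansion of graphs of 0/1-polytopes. In \emph{The Sharpest Cut}, SIAM, 2004. arXiv:math/0112146.
\bibitem{KautzSingleton} W.~H. Kautz and R.~C. Singleton. Nonrandom binary superimposed codes. \emph{IEEE Trans. Inform. Theory} 10:363--377, 1964.
\bibitem{KLT} T.~C. Kwok, L.~C. Lau and K.~C. Tung. Cheeger inequalities for vertex expansion and reweighted eigenvalues. arXiv:2203.06168, 2022.
\bibitem{Mihail} M.~Mihail. On the expansion of combinatorial polytopes. In \emph{Proc. 17th MFCS}, 1992.
\bibitem{OAIhard} OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, September 2026. \url{https://github.com/openai/math}.
\bibitem{OAIgap} OpenAI. Near-square-root logarithmic integrality gaps for uniform sparsest cut. Preprint, September 2026. \url{https://github.com/openai/math}.
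\bibitem{Yang} X.~Yang. 0/1-polytopes with exponentially small edge expansion. arXiv preprint, 2026.
\end{thebibliography}

\end{document}
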